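# On the limiting spectral distribution of the correlation matrices of time-lagged processes with a generalized inverse Gaussian clock

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 60B20, 62H20, 62F12, 82B44

**Keywords:** Lagged processes; Canonical correlations; Random Jacobi matrices; Generalized inverse Gaussian distribution; Dyson singularity

## Abstract

Two Gaussian processes, one correlated with a delayed copy of the other, are observed on a regular grid. When the delay is not a multiple of the mesh, it cuts each observation interval into two pieces. We let the variances carried by these pieces be random and ask whether the limiting spectral distribution of the correlation matrix of the increments can still be computed. We show that it can when the variances are independent and generalized inverse Gaussian, with a common concentration parameter and indices alternating between $-\nu$ and $\nu$. The limiting law of the normalised canonical correlations is then a single integral of Bessel functions. Its mass below $\sigma$ is of order $\sigma^{2|\nu|}$ if $\nu\neq0$ and $(\log\sigma)^{-2}$ if $\nu=0$. For two baskets of $d$ assets with matrix variances of the same type, we prove that the logarithmic singularity occurs at exactly $d$ values of $\nu$, and at $\nu=0$ if and only if $d$ is odd. As an application, we obtain the efficient variance for estimating a constant correlation when the lag and the clock are known.

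## 1. Introduction

The spectrum of a large sample covariance matrix is determined by that of the population matrix through the Marcenko–Pastur equation, see [17]. To use this equation for a given model, one needs the limiting population spectrum. Robert and Rosenbaum [16] found it for the increments of two Gaussian processes in a lead-lag relationship. They assume smooth volatilities, and they shift one observation grid until it matches the lag. The covariance matrix then splits asymptotically into blocks of size at most two.

In this paper, the grids are left unmatched and the volatility varies at the scale of the mesh, as trading activity does at high frequency. Each increment of the leader now overlaps two increments of the lagger, so the blocks merge into one long chain with random couplings. The same chain appears when two correlated Brownian motions are observed alternately at random times. We ask whether its limiting spectral distribution can be written down for some non-degenerate law of the volatility.

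We give a two-parameter family of laws for which it can. One parameter measures the roughness of the volatility and the other the offset between the grids. The spectral gap of the smooth case is filled, and a logarithmic singularity appears when the offset is half a mesh. The method extends to two baskets of $d$ assets, where the presence of this singularity depends on the parity of $d$. Other laws, and in particular Poisson sampling, are not covered.

Few disordered chains have an explicit spectrum. The first is due to Dyson [4]; see [2,5] for surveys and [12] for tridiagonal models built from gamma or beta variables. Generalized inverse Gaussian (GIG) laws have long been known as stationary laws for chains with gamma coefficients [10]. Here they are also the laws of the coefficients. Our chain is the discrete-time random walk among independent conductances, for which we know of no earlier explicit example with a continuous law. The key tool is an independence property found by Croydon and Sasada [3] for the discrete Korteweg–de Vries equation and extended to matrices by Letac and Wesołowski [11]. Our observation is that their map is the Gaussian elimination step for the lagged correlation matrix, and that one law of the volatility suits all values of the spectral parameter at once.

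The singularities also have precedents. The logarithmic one is Dyson's, and it is proved for general scalar chains in [9]. The power law appears in the continuous white noise model of [15]. The parity effect was derived in the physics literature for continuous multichannel models [1,7], and matrix GIG laws already occur in [7]; see [6] for a recent exact solution of a continuous multichannel Schrödinger operator. We prove the parity effect for a lattice model, at every strength of the disorder.

Section 2 contains the results on limiting spectral distributions. In Section 3 we apply them to the estimation of the correlation. All the proofs are given in Section 4.

## 2. Limiting spectral distributions

### 2.1. Assumptions

Let $A$ be a random, continuous, strictly increasing function on $[0,2]$ with $A(0)=0$, called the clock. Given $A$, let $M$ and $M'$ be independent continuous centered Gaussian processes with independent increments and variance function $A$. For $t\in[0,1]$, set
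$$X_t=\int_\theta^{t+\theta}K_s\,dM_s,\qquad Y_t=\rho\int_0^tK_s\,dM_s+\int_0^tL_s\,dM'_s,\tag{2.1}$$
where $\rho>0$, $0<\theta<1$, and $K$, $L$ are deterministic, continuous and positive. The choice $A(s)=s$ gives the covariance structure of [16]. Covariances of increments are always taken conditionally on $A$. The spot correlation is
$$r(s)=\rho K_s(\rho^2K_s^2+L_s^2)^{-1/2}.$$

Both processes are observed at the times $i/p$, $0\le i\le p$. We write $p\theta=k+u$ with $k$ an integer, and consider the values of $p$ for which $0<u<1$. Let
$$q=p-k,\qquad s_{2j}=(k+j)/p,\qquad s_{2j+1}=\theta+j/p.$$
The piece $[s_j,s_{j+1}]$ has length $u/p$ for even $j$ and $(1-u)/p$ for odd $j$. The clock may depend on $p$. We assume that
$$A(s_{j+1})-A(s_j)=c_p\tau_j,\qquad 0\le j\le 2q,$$
where $c_p>0$ is an arbitrary scale and $(\tau_{2j},\tau_{2j+1})_{j\ge0}$ is a fixed stationary ergodic sequence.

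### 2.2. The correlation matrices

Let $R_p$ be the correlation matrix of the $2p$ observed increments. For $1\le j\le2q$, let $\xi_j$ be the increment whose interval of integration in (2.1) is $[s_{j-1},s_{j+1}]$. It is an increment of $Y$ for odd $j$ and of $X$ for even $j$. Each of the other $2k$ increments is independent of all the rest.

Let $T_q$ be the symmetric tridiagonal matrix of size $2q$ with zero diagonal and
$$(T_q)_{j,j+1}=(\tau_{j-1}+\tau_j)^{-1/2}\,\tau_j\,(\tau_j+\tau_{j+1})^{-1/2}.\tag{2.2}$$
Its eigenvalues are $\pm\sigma_1,\dots,\pm\sigma_q$, where the $\sigma_i$ are the singular values of its submatrix with odd rows and even columns. If $K$ and $L$ are constant, the correlation matrix of $(\xi_j)$ is $I+rT_q$, and the $r\sigma_i$ are the canonical correlations between the two series.

**Proposition 2.1.** *Almost surely, as $p\to\infty$, the empirical distribution of the $\sigma_i$ converges weakly to a non-random distribution $N$ on $[0,1]$, and the eigenvalue distribution of $R_p$ converges weakly to*
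$$H_\infty=\theta\delta_1+\frac12\int_\theta^1\!\!\int\big(\delta_{1+r(s)\sigma}+\delta_{1-r(s)\sigma}\big)\,dN(\sigma)\,ds.$$

Suppose that $n$ conditionally independent days share the same clock and that $2p/n\to\gamma>0$. By [17], the limiting spectrum of the sample covariance matrix of the standardised increments is given by the Marcenko–Pastur equation for $(\gamma,H_\infty)$. So everything depends on $N$. We write $N(\sigma)=N([0,\sigma])$ and
$$\Omega(r)=\int\log(1-r^2\sigma^2)\,dN(\sigma),\qquad 0\le r<1.$$

For the regular clock $\tau_{2j}=u$, $\tau_{2j+1}=1-u$, the submatrix is bidiagonal Toeplitz. Then $N$ is the law of $|1-u+ue^{i\phi}|$ with $\phi$ uniform, and its support is $[|1-2u|,1]$. The matched grids of [16] correspond to $N=\delta_1$.

### 2.3. An explicit limit

We denote the Bessel functions by $\mathsf J_\nu,\mathsf Y_\nu,\mathsf I_\nu,\mathsf K_\nu$. For $\alpha\in\mathbb R$ and $\beta>0$, let $\mathrm{GIG}(\alpha,\beta)$ be the law with density
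$$\frac{1}{2\mathsf K_\alpha(\beta)}\,x^{\alpha-1}e^{-\beta(x+1/x)/2},\qquad x>0.$$

**Assumption G.** The $\tau_j$ are independent, with law $\mathrm{GIG}(-\nu,\beta)$ for even $j$ and $\mathrm{GIG}(\nu,\beta)$ for odd $j$.

For fixed $\beta$, the mean of $\tau_1$ increases from $0$ to $\infty$ with $\nu$. Hence, for each offset $u$, exactly one $\nu$ gives
$$E[\tau_0]/E[\tau_1]=u/(1-u),$$
so that the clock has the same mean speed on both kinds of pieces. The offset $u=1/2$ corresponds to $\nu=0$. Large values of $\beta$ give a nearly regular clock.

Set $h_y(t)=\mathsf K_\nu(yt)/\mathsf K_\nu(y)$. Our main result is the following.

**Theorem 2.2.** *Under Assumption G, for $0<\sigma<1$ and $\omega=\beta\sigma/\sqrt{1-\sigma^2}$,*
$$N(\sigma)=\frac4\pi\int_1^\infty h_\beta(t)\,\frac{\mathsf J_\nu(\omega)\mathsf Y_\nu(\omega t)-\mathsf Y_\nu(\omega)\mathsf J_\nu(\omega t)}{\mathsf J_\nu(\omega)^2+\mathsf Y_\nu(\omega)^2}\,\frac{t\,dt}{t^2-1}.\tag{2.3}$$
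*Moreover, for $0\le r<1$ and $\delta=\sqrt{1-r^2}$,*
$$\Omega(r)=\log(1-r^2)+4\int_1^\infty h_\beta(t)\big(h_\beta(t)-h_{\beta/\delta}(t)\big)\frac{t\,dt}{t^2-1}.\tag{2.4}$$

For $\nu=\pm1/2$, the pieces are inverse Gaussian and reciprocal inverse Gaussian, and (2.3) becomes
$$N(\sigma)=\frac4\pi\int_0^\infty\frac{e^{-\beta s}\sin\omega s}{s(s+2)}\,ds.$$

**Corollary 2.3.** *Under Assumption G, $N$ is absolutely continuous with support $[0,1]$, and its density is real analytic on $(0,1)$. As $\sigma\to0$,*
$$N(\sigma)\sim\frac{4E[\log\tau_1]}{\nu\,\Gamma(|\nu|)^2}\Big(\frac{\beta\sigma}2\Big)^{2|\nu|}\quad\text{if }\nu\ne0,\qquad N(\sigma)\sim\frac{\operatorname{Var}[\log\tau_1]}{(\log\sigma)^2}\quad\text{if }\nu=0.$$
*As $\sigma\to1$,*
$$1-N(\sigma)\sim\pi^{-1}E[\tau_1+\tau_1^{-1}]\sqrt{1-\sigma^2}.$$
*In particular, $N$ determines $|\nu|$ and $\beta$.*

Thus the only atom of $H_\infty$ is at $1$, and its mass is the lag $\theta$. The offset between the grids governs the accumulation of eigenvalues around this atom.

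### 2.4. Two baskets of assets

We now let $M$, $M'$, $X$ and $Y$ take values in $\mathbb R^d$, with $K$ and $L$ constant scalars. The clock is matrix valued, and the $\tau_j$ are positive definite $d\times d$ matrices. We multiply each $\xi_j$ by the inverse square root of its covariance matrix. The resulting vector has covariance $I+rT_q$, where (2.2) now defines the blocks of $T_q$.

Let $\mu(dx)=(\det x)^{-(d+1)/2}dx$ on the cone of positive definite matrices. Let $\mathrm{GIG}_d(\alpha,\beta)$ be the law proportional to
$$(\det x)^{\alpha}\exp\big(-\tfrac\beta2\operatorname{Tr}(x+x^{-1})\big)\,\mu(dx).$$
We call Assumption G$_d$ the version of Assumption G with these laws. As before, the $dq$ singular values have an almost sure non-random limiting distribution $N_d$ on $[0,1]$, see Section 4.1. The next formula determines all its even moments, and hence $N_d$ itself.

**Theorem 2.4.** *Let $U_y\sim\mathrm{GIG}_d(\nu,y)$ and $V\sim\mathrm{GIG}_d(-\nu,\beta)$ be independent. Under Assumption G$_d$, for $0\le r<1$ and $\delta=\sqrt{1-r^2}$,*
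$$\int\log(1-r^2\sigma^2)\,dN_d(\sigma)=\frac2d\Big(E\log\det(U_{\beta/\delta}+\delta V)-E\log\det(U_\beta+V)\Big).\tag{2.5}$$

**Theorem 2.5.** *Let Assumption G$_d$ hold, and let $\kappa$ be the distance from $\nu$ to the set*
$$\Big\{-\frac{d-1}2,\,-\frac{d-3}2,\,\dots,\,\frac{d-1}2\Big\}.$$
*As $\sigma\to0$, the following holds.*

1. *If $\kappa=0$, then $N_d(\sigma)\sim c\,(\log\sigma)^{-2}$ for some $c=c(d,\nu,\beta)>0$.*
2. *If $\kappa>0$, then $N_d(\sigma)=O(\sigma^{2a})$ for every $0<a<\min(\kappa,1)$.*
3. *If $0<\kappa<1$, then $\log N_d(\sigma)/\log\sigma\to2\kappa$.*

In particular, take $\nu=0$, so that the pieces are identically distributed. For every $\beta$, $N_d(\sigma)$ is of order $(\log\sigma)^{-2}$ when $d$ is odd, and equals $\sigma^{1+o(1)}$ when $d$ is even.

## 3. Application: estimation of the correlation

Likelihood inference for non-synchronously observed diffusions is developed in [14], and its efficiency is proved in [13]. The asymptotic variance in these works is expressed through limits of traces, which in our setting are the even moments of $N$. The estimator below is classical. The new point is that Theorem 2.2 evaluates its variance.

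### 3.1. Construction of the estimator

Let $d=1$, let $K$ and $L$ be constant, and suppose that the lag and the clock are known. We use only $\xi_1,\dots,\xi_{2q}$, from a single day. Equivalently, two Brownian motions with volatilities $s_X=K$ and $s_Y=(\rho^2K^2+L^2)^{1/2}$ and correlation $r$ are observed alternately at the times $A(s_j)$. The unknown parameter is
$$\vartheta=\big(\log(s_Xs_Y),\ \log(s_X/s_Y),\ r\big).$$

Divide $\xi_j$ by $(A(s_{j+1})-A(s_{j-1}))^{1/2}$, and express the two series in the bases of singular vectors associated with the $\sigma_i$. This gives $q$ independent centered Gaussian pairs $(x_i,y_i)$, with standard deviations $s_X,s_Y$ and correlation $r\sigma_i$. Define the preliminary estimates
$$\tilde s_X^2=\frac1q\sum_i x_i^2,\qquad\tilde s_Y^2=\frac1q\sum_i y_i^2,\qquad\tilde r=\frac{\sum_i\sigma_ix_iy_i}{\tilde s_X\tilde s_Y\sum_i\sigma_i^2}.$$
Let $\hat\vartheta$ be the result of one Fisher scoring step from these values, and let $\hat r$ be its last coordinate. We set $\hat r=0$ if $|\tilde r|\ge1$.

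### 3.2. Asymptotic theory

**Proposition 3.1.** *Under Assumption G, for almost every clock, this model is locally asymptotically normal at rate $\sqrt q$. The efficient information for $r$ is*
$$\mathcal I(r)=-\tfrac12\Omega''(r)-\tfrac14\Omega'(r)^2,$$
*with $\Omega$ given by (2.4). Moreover, $\sqrt q(\hat r-r)$ converges in law to a centered Gaussian variable with variance $1/\mathcal I(r)$.*

For $\nu=\pm1/2$, formula (2.4) reads
$$\Omega(r)=2\log\frac{1+\delta}2+2\mathcal E\Big(2\beta+\frac{2\beta}\delta\Big)-2\mathcal E(4\beta),\qquad\mathcal E(x)=\int_0^\infty\frac{e^{-xs}}{1+s}\,ds.$$
The first term is the value for equally spaced alternating observations.

## 4. Proofs

The letters $c$ and $C$ stand for positive constants whose values can change. The facts on Bessel functions that we use are in [18]. The measure $\mu$ is invariant under inversion, so inversion maps $\mathrm{GIG}_d(\alpha,\beta)$ to $\mathrm{GIG}_d(-\alpha,\beta)$. These laws have moments of all orders, which makes all the logarithms below integrable.

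### 4.1. Proof of Proposition 2.1

We first allow any $d$. Let $\mathcal D$ be block diagonal with blocks $\tau_{j-1}+\tau_j$. With $f_0=f_{2q+1}=0$, we have
$$f^\top\mathcal D^{1/2}(I\pm T_q)\mathcal D^{1/2}f=\sum_{j=0}^{2q}(f_j\pm f_{j+1})^\top\tau_j(f_j\pm f_{j+1})\ge0.$$
Hence $\|T_q\|\le1$. For $m<j\le2q-m$, the trace of the $j$-th diagonal block of $T_q^{2m}$ is a fixed bounded function of $\tau_{j-m-1},\dots,\tau_{j+m}$. By the ergodic theorem, $(2dq)^{-1}\operatorname{Tr}T_q^{2m}$ converges almost surely to a constant. Since even moments determine a law on $[0,1]$, this gives the existence of $N_d$, and $N=N_1$.

Now let $d=1$. After reordering, $R_p-I$ consists of a zero block of size $2k$ and a tridiagonal block with zero diagonal. By uniform continuity of $K$ and $L$, the off-diagonal entries of the latter are $(r(s_j)+o(1))(T_q)_{j,j+1}$, uniformly in $j$. Its odd powers have zero trace, and its $2m$-th power has diagonal entries $r(s_j)^{2m}(T_q^{2m})_{j,j}+o(1)$. Approximating $r$ by step functions and using the ergodic theorem again, we get, for $m\ge1$,
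$$\frac1{2p}\operatorname{Tr}(R_p-I)^{2m}\to\int_\theta^1r(s)^{2m}ds\int\sigma^{2m}dN(\sigma).$$
These are the even moments of $H_\infty$ about $1$. The spectra are bounded, so the result follows. $\square$

### 4.2. Proof of Theorems 2.2 and 2.4

Fix $0\le r<1$ and set $\delta=\sqrt{1-r^2}$ and $y=\beta/\delta$. The proof has five steps. The first three hold for any $d$.

(i) *First step: Gaussian elimination.* The matrix $\mathcal D^{1/2}(I+rT_q)\mathcal D^{1/2}$ has diagonal blocks $\tau_{j-1}+\tau_j$ and off-diagonal blocks $r\tau_j$. Its successive pivots are $v_j+\tau_j$, where $v_1=\tau_0$, $v_{j+1}=\Phi_{\tau_j}(v_j)$ and
$$\Phi_\tau(v)=\tau-r^2\tau(v+\tau)^{-1}\tau=\tau(v+\tau)^{-1}(v+\delta^2\tau).$$
Therefore
$$\log\det(I+rT_q)=\sum_{j=1}^{2q}\big(\log\det(v_j+\tau_j)-\log\det(\tau_{j-1}+\tau_j)\big).\tag{4.1}$$

We check that the recursion forgets its starting point. Write $\Phi_\tau(v)=\delta^2\tau+r^2P(v)$, with $P(v)=(v^{-1}+\tau^{-1})^{-1}\le\tau$. Suppose that $\tilde v\ge e^{-\Delta}v$ with $\Delta\ge0$. Then $P(\tilde v)\ge e^{-\Delta}P(v)$, and so
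$$\Phi_\tau(\tilde v)-(\delta^2+r^2e^{-\Delta})\Phi_\tau(v)\ge\delta^2r^2(1-e^{-\Delta})(\tau-P(v))\ge0.$$
By convexity, $\delta^2+r^2e^{-\Delta}\ge e^{-r^2\Delta}$.

Let $(\tilde v_j)$ follow the same recursion from another starting point. Let $\Delta_j$ be the smallest $\Delta$ such that $e^{-\Delta}v_j\le\tilde v_j\le e^{\Delta}v_j$. The preceding bound and its symmetric version give $\Delta_{j+1}\le r^2\Delta_j$. Hence replacing $v_j$ by $\tilde v_j$ changes (4.1) by at most $d\Delta_1/\delta^2$.

(ii) *Second step: an invariant pair of laws.* The next lemma is a form of the independence property of [3,11]. We include a proof in our parametrization.

**Lemma 4.1.** *Let $w\sim\mathrm{GIG}_d(-\alpha,y)$ and $\tau\sim\mathrm{GIG}_d(\alpha,\beta)$ be independent. Then $\delta^{-1}\Phi_\tau(\delta w)\sim\mathrm{GIG}_d(\alpha,y)$. Moreover, the law of $w+\delta\tau$ is unchanged when $\alpha$ is replaced by $-\alpha$.*

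**Proof.** Define positive definite matrices $S=w+\delta\tau$ and $Z$ through the bijection
$$w=S^{1/2}Z(\delta I+Z)^{-1}S^{1/2},\qquad\tau=S^{1/2}(\delta I+Z)^{-1}S^{1/2}.\tag{4.2}$$
Put $x=(\delta I+Z)^{-1}$. The Jacobians of congruence and inversion give
$$dw\,d\tau=(\det S)^{(d+1)/2}(\det x)^{d+1}\,dS\,dZ.$$
Since $\det w\det\tau=(\det S)^2(\det x)^2\det Z$, we get $\mu(dw)\mu(d\tau)=\mu(dS)\mu(dZ)$. Using $\beta=\delta y$, we see that the density of $(S,Z)$ with respect to $\mu\otimes\mu$ is proportional to
$$(\det Z)^{-\alpha}\exp\Big(-\frac y2\operatorname{Tr}\Big[S+S^{-1}\big((1+\delta^2)I+\delta Z+\delta Z^{-1}\big)\Big]\Big).$$
Replacing $Z$ by $Z^{-1}$ therefore amounts to replacing $\alpha$ by $-\alpha$, which proves the second claim. In (4.2), this replacement turns $w$ into
$$S^{1/2}(I+\delta Z)^{-1}S^{1/2}=\tau(\delta w+\tau)^{-1}(w+\delta\tau)=\delta^{-1}\Phi_\tau(\delta w).$$
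This proves the first claim. $\square$

(iii) *Third step: proof of (2.5).* Take $w_1\sim\mathrm{GIG}_d(-\nu,y)$ independent of the clock, start from $\tilde v_1=\delta w_1$, and write $\tilde v_j=\delta w_j$. Then $E[\Delta_1]<\infty$. By Lemma 4.1 and induction, each pair $(w_j,\tau_j)$ is as in the lemma, with $\alpha=\nu$ for odd $j$ and $\alpha=-\nu$ for even $j$. Now
$$\log\det(\delta w_j+\tau_j)=\log\det w_j+\log\det\tau_j+\log\det(w_j^{-1}+\delta\tau_j^{-1}).$$
The expectations of the first two terms are odd in $\alpha$, so they cancel between consecutive values of $j$. By the second claim of the lemma, the last term has expectation $E\log\det(U_y+\delta V)$ for every $j$. The same computation with $\delta=1$ applies to $\tau_{j-1}+\tau_j$.

We take expectations in (4.1), divide by $dq$ and let $q\to\infty$. By bounded convergence, the left side tends to $\int\log(1-r^2\sigma^2)dN_d$. This proves Theorem 2.4.

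(iv) *Fourth step: proof of (2.4).* Let $d=1$ and $W_y=(yU_y+\beta V)/2$. Then (2.5) reads
$$\Omega(r)=\log(1-r^2)+2\big(E\log W_y-E\log W_\beta\big).$$
For $z>0$ and $t=\sqrt{1+z}$, a change of scale in the GIG density gives
$$E[e^{-zyU_y/2}]=t^{-\nu}h_y(t),\qquad E[e^{-z\beta V/2}]=t^{\nu}h_\beta(t).\tag{4.3}$$
So $E[e^{-zW_y}]=h_y(t)h_\beta(t)$. Formula (2.4) follows from Frullani's integral $\log(b/a)=\int_0^\infty(e^{-az}-e^{-bz})\,dz/z$, since $dz/z=2t\,dt/(t^2-1)$.

(v) *Fifth step: inversion.* The function $\mathsf K_\nu$ has no zero in $\{\operatorname{Re}y\ge0,\ y\ne0\}$, see [18, §15.7]. By its expansion at infinity, $h_y(t)$ and $\partial_th_y(t)$ are bounded for $t\ge1$ and $y$ in a compact subset of this set. Also $h_y(1)=1$, and $h_\beta$ decays exponentially. Hence the integral in (2.4), as a function of $y=\beta/\delta$, is continuous on this set and holomorphic in its interior.

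It follows that (2.4) remains true when $r^2$ is replaced by any $\zeta\in\mathbb C\setminus[1,\infty)$, with $y=\beta(1-\zeta)^{-1/2}$ and principal branches. Let $\sigma\in(0,1)$ not be an atom of $N$, and let $\zeta\to\sigma^{-2}$ from the upper half-plane. The imaginary part of the left side tends to $-\pi(1-N(\sigma))$, that of $\log(1-\zeta)$ tends to $-\pi$, and $y\to i\omega$. We obtain
$$\pi N(\sigma)=-4\int_1^\infty h_\beta(t)\operatorname{Im}h_{i\omega}(t)\,\frac{t\,dt}{t^2-1}.$$
Since $\mathsf K_\nu(i\omega)$ is a constant multiple of $\mathsf J_\nu(\omega)-i\mathsf Y_\nu(\omega)$, this is (2.3). The right side is continuous in $\sigma$, so the formula holds on all of $(0,1)$. $\square$

### 4.3. Proof of Corollary 2.3

Let $c_\omega(t)=\mathsf J_\nu(\omega)\mathsf Y_\nu(\omega t)-\mathsf Y_\nu(\omega)\mathsf J_\nu(\omega t)$.

– *Behaviour at $0$.* As a function of $x=\log t$, $c_\omega$ solves
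$$c''=(\nu^2-\omega^2e^{2x})c,\qquad c(0)=0,\quad c'(0)=2/\pi.$$
So $c_\omega(t)\to(2/\pi)\sinh(\nu\log t)/\nu$ as $\omega\to0$, the ratio being read as $\log t$ if $\nu=0$. For $\omega\le\beta/2$, Picard iteration bounds $|c_\omega|$ by the solution of the same problem with coefficient $\nu^2+\beta^2e^{2x}/4$. That solution is a combination of $\mathsf I_\nu(\beta t/2)$ and $\mathsf K_\nu(\beta t/2)$, and it is $O((t-1)e^{\beta t/2})$. By dominated convergence,
$$N(\sigma)\sim\frac{8C_\nu}{\pi^2\big(\mathsf J_\nu(\omega)^2+\mathsf Y_\nu(\omega)^2\big)},\qquad C_\nu=\int_1^\infty h_\beta(t)\frac{\sinh(\nu\log t)}\nu\,\frac{t\,dt}{t^2-1}.$$

Frullani's integral and (4.3) give
$$4\nu C_\nu=E[\log\tau_1]-E[\log\tau_0]=2E[\log\tau_1].$$
The derivative of $E[\log\tau_1]$ in $\nu$ is $\operatorname{Var}[\log\tau_1]$, so $C_0=\operatorname{Var}[\log\tau_1]/2$ by continuity. Finally, $\pi^2(\mathsf J_\nu^2+\mathsf Y_\nu^2)(\omega)$ is equivalent to $\Gamma(|\nu|)^2(2/\omega)^{2|\nu|}$ if $\nu\ne0$ and to $4(\log\omega)^2$ if $\nu=0$. Both equivalents follow.

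– *Behaviour at $1$.* Hankel's expansion gives, as $\omega\to\infty$ and uniformly in $t\ge1$,
$$h_{i\omega}(t)=t^{-1/2}e^{-i\omega(t-1)}\Big(1+\big(1-t^{-1}\big)\big(c_1\omega^{-1}+O(\omega^{-2})\big)\Big),$$
for a complex constant $c_1$. By the Riemann–Lebesgue lemma, the correction contributes $o(1/\omega)$ to $N$. Thus
$$N(\sigma)=\frac2\pi\int_0^\infty\chi(s)\frac{\sin\omega s}s\,ds+o(1/\omega),\qquad\chi(s)=h_\beta(1+s)\frac{2\sqrt{1+s}}{2+s}.$$
We have $\chi(0)=1$ and $\chi'(0)=-b_0$, where
$$b_0=-\beta\mathsf K'_\nu(\beta)/\mathsf K_\nu(\beta)=\beta E[\tau_1+\tau_1^{-1}]/2.$$
The function $(\chi(s)-e^{-b_0s})/s$ vanishes at $0$ and at infinity and has an integrable derivative. Its sine transform is therefore $o(1/\omega)$. So $N(\sigma)=(2/\pi)\arctan(\omega/b_0)+o(1/\omega)$, which gives the stated equivalent.

– *Remaining claims.* By the above, $N$ has no atom at $0$ or $1$. For $\omega$ in a small complex neighbourhood of a positive number, $|c_\omega(t)|\le C(t-1)e^{\beta t/2}$. Hence (2.3) is real analytic on $(0,1)$. Being monotone and non-constant, it is strictly increasing. The behaviour at $0$ determines $|\nu|$. The quantity $E[\tau_1+\tau_1^{-1}]$ is even in $\nu$, and its derivative in $\beta$ is $-\operatorname{Var}[\tau_1+\tau_1^{-1}]/2<0$. So the behaviour at $1$ then determines $\beta$. $\square$

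### 4.4. Proof of Theorem 2.5

We use the FKG inequality in the following form, see [8]. If a probability density $\pi$ on $(0,\infty)^n$ satisfies
$$\pi(x\vee x')\,\pi(x\wedge x')\ge\pi(x)\,\pi(x'),\tag{4.4}$$
then any two square integrable functions that are non-decreasing in each coordinate have non-negative covariance.

(i) *First step: reduction to eigenvalues.* For $B=y^2/4>0$, let
$$f(B)=E\log\det(yU_y/2+\beta V/2).$$
For $y\ge\beta$, Theorem 2.4 can be written
$$\int\log\big(\sigma^2+4B(1-\sigma^2)/\beta^2\big)\,dN_d(\sigma)=\frac2d\big(f(B)-f(\beta^2/4)\big).\tag{4.5}$$
Both sides are real analytic in $B>0$, since $f$ is a ratio of Laplace transforms. So (4.5) holds for all $B>0$.

Let $\nu_i=\nu+(d+1)/2-i$, so that $\kappa=\min_i|\nu_i|$. The ordered eigenvalues $x_1>\dots>x_d$ of $yU_y/2$ have a density on $(0,\infty)^d$ proportional to
$$D(x)\prod_{i=1}^dx_i^{\nu_i-1}e^{-x_i-B/x_i},\qquad D(x)=\prod_{i<j}(1-x_j/x_i)_+.\tag{4.6}$$
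The function $s\mapsto(1-e^{-s})_+$ is log-concave. Hence each factor of $D$ satisfies (4.4), and so does any product of such factors with functions of single coordinates.

The law of $V$ is invariant under orthogonal conjugation, so $f(B)$ is the mean under (4.6) of
$$\psi(x)=E\log\det(\operatorname{diag}(x)+\beta V/2).$$
Set $\varphi(s)=E\log(s+\beta V_{11}/2)$. The derivative $\partial_i\psi$ is the mean of the $i$-th diagonal entry of $(\operatorname{diag}(x)+\beta V/2)^{-1}$. Consequently, on $[0,\infty)^d$,
$$0<\varphi'(x_i)\le\partial_i\psi(x)\le C.\tag{4.7}$$

(ii) *Second step: behaviour of $f$ at $0$.* Let $\mathbf P$ and $\mathbf E$ refer to independent $x_i$ with densities proportional to $x^{\nu_i-1}e^{-x-B/x}$. Then $f(B)=\mathbf E[\psi D]/\mathbf E[D]$. Let $I_+$ and $I_-$ be the sets of indices with $\nu_i>0$ and $\nu_i<0$. Fix $a\in(0,1)$ smaller than all the non-zero $|\nu_i|$, and let $B\le1$.

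For $i\in I_+$, we use $1-e^{-s}\le s^a$. It shows that the density of $x_i$ differs from the gamma density with shape $\nu_i$ by $O(B^a)$ in $L^1((1+x)dx)$. Also $\mathbf E[x_i+x_i^{-a}]\le C$. For $j\in I_-$, the same statements hold for $z_j=B/x_j$, with shape $|\nu_j|$. Together with $se^{-s}\le s^a$, they give $\mathbf E[x_j+x_j^a]\le CB^a$.

We make three replacements in $\mathbf E[\psi D]$ and $\mathbf E[D]$.

- We put $x_j=0$ in $\psi$ for $j\in I_-$, using (4.7).
- We delete the factors of $D$ with $i\in I_+$ and $j\in I_-$, using $1-(1-s)_+\le s^a$ and $|\psi(x)|\le C(1+\sum_lx_l)$.
- We replace the laws of the $x_i$, $i\in I_+$, and of the $z_j$, $j\in I_-$, by the gamma laws.

Each replacement costs $O(B^a)$. If $\nu_m=0$ for some $m$, we make them conditionally on $x_m$, and each costs $O(B^a(1+x_m))$.

Write $\mathbf E_0$ for the expectation under the gamma laws and $x_+=(x_i)_{i\in I_+}$. Let $D_\pm$ be the product of the factors of $D$ with both indices in $I_\pm$. As a function of the $z_j$, $D_-$ does not depend on $B$. Set
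$$c_\pm=\mathbf E_0[D_\pm]>0,\qquad f_0=\mathbf E_0[\psi(x_+,0)D_+]/c_+.$$
If $\kappa>0$, the integrands factorise, and we obtain
$$f(B)-f_0=O(B^a).\tag{4.8}$$

Now let $\nu_m=0$ and $\Pi_s=\prod_{i<m}(1-s/x_i)_+$. We obtain
$$\mathbf E[D\mid x_m=s]=P_0(s)Q(B/s)+O(B^a(1+s)),$$
$$\mathbf E[(\psi-f_0)D\mid x_m=s]=P_1(s)Q(B/s)+O(B^a(1+s)),$$
where
$$P_0(s)=\mathbf E_0[D_+\Pi_s],\qquad P_1(s)=\mathbf E_0\big[(\psi(x_+,s,0)-f_0)D_+\Pi_s\big],$$
$$Q(z)=\mathbf E_0\Big[D_-\prod_{j>m}(1-z/z_j)_+\Big].$$
We integrate both expressions against $e^{-s-B/s}ds/s$. The error terms contribute $o(1)$. The functions $P_0$ and $Q$ are bounded and tend to $c_+$ and $c_-$ at $0$, so the first integral is equivalent to $c_+c_-\log(1/B)$. The definition of $f_0$ gives $P_1(0)=0$, and the bounds used above give $|P_1(s)|\le C(s^a+s)$. By dominated convergence,
$$(f(B)-f_0)\log(1/B)\to\frac1{c_+}\int_0^\infty P_1(s)e^{-s}\frac{ds}s.\tag{4.9}$$
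This limit is positive. Indeed, by (4.7), for $s>0$,
$$P_1(s)>\mathbf E_0\big[(\psi(x_+,0,0)-f_0)D_+\Pi_s\big].$$
The right side is $c_+$ times the covariance of two non-decreasing functions of $x_+$, under the gamma laws weighted by $D_+/c_+$. It is non-negative by the FKG inequality.

(iii) *Third step: proof of 1 and 2.* In all cases $f(B)\to f_0$. Letting $B\to0$ in (4.5) shows, by monotone convergence, that $\log\sigma$ is $N_d$-integrable. Let $\tilde N$ be the distribution function, under $N_d$, of
$$b=\frac{\beta^2\sigma^2}{4(1-\sigma^2)}\in(0,\infty].$$
Subtracting from (4.5) its limit, we get
$$g(B):=\int\log(1+B/b)\,d\tilde N(b)=\int_0^\infty\tilde N(b)\frac B{b+B}\frac{db}b=\frac2d\big(f(B)-f_0\big).\tag{4.10}$$
Since $\tilde N(B)\log2\le g(B)$, statement 2 follows from (4.8).

If $\kappa=0$, then (4.9) gives $g(B)\sim c_2/\log(1/B)$ with $c_2>0$. Let
$$g_0(B)=\int\log_+(B/b)\,d\tilde N(b)=\int_0^B\tilde N(b)\frac{db}b.$$
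For $\lambda\ge1$, (4.10) gives $g_0(B)\le g(B)\le g_0(\lambda B)+1/\lambda$. Taking $\lambda=(\log B)^2$, we get $g_0(B)\sim c_2/\log(1/B)$. In other words,
$$\int_\ell^\infty\tilde N(e^{-t})\,dt\sim c_2/\ell\qquad\text{as }\ell\to\infty.$$
The integrand is monotone. Comparing $\tilde N(e^{-\ell})$ with its averages over $[(1-\eta)\ell,\ell]$ and $[\ell,(1+\eta)\ell]$, and letting $\eta\to0$, we obtain $\tilde N(e^{-\ell})\sim c_2/\ell^2$. This is statement 1, with $c=c_2/4$.

(iv) *Fourth step: proof of 3.* Choose $m$ with $|\nu_m|=\kappa$. Then $\nu_i>0$ for $i<m$ and $\nu_j<0$ for $j>m$. In this step, $\operatorname{Cov}$ and $\mathbb P$ refer to the law (4.6). Differentiating (4.10) gives
$$\int\frac B{b+B}\,d\tilde N(b)=\frac2d\operatorname{Cov}\Big(\psi,-\sum_i\frac B{x_i}\Big).$$
The functions $\psi-\varphi(x_m)$, $\varphi(x_m)$ and $-B/x_i$ are non-decreasing, the first by (4.7). By the FKG inequality, the covariance is at least $\operatorname{Cov}(\varphi(x_m),-B/x_m)$. With $x_m'$ an independent copy of $x_m$ and $B\le1/2$, the latter equals
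$$\tfrac12E\big[(\varphi(x_m)-\varphi(x'_m))(B/x'_m-B/x_m)\big]\ge c\,\mathbb P[x_m\ge1]\,\mathbb P[x_m\le B].$$

For a fixed compact interval $J\subset(0,\infty)$ of positive length, the form of the densities gives
$$\mathbf P[x_i\in J]\ge cB^{\max(-\nu_i,0)},\qquad\mathbf P[x_i/B\in J]\ge cB^{\max(\nu_i,0)}.$$
Restrict $x_1,\dots,x_m$ to disjoint, decreasingly ordered compact intervals of $[1,\infty)$. Restrict $x_{m+1}/B,\dots,x_d/B$ to such intervals of $(0,1]$. On this event $D\ge c$. Since $\mathbf E[D]\le1$, we get $\mathbb P[x_m\ge1]\ge cB^{\max(-\nu_m,0)}$. Moving $x_m$ to the second group gives $\mathbb P[x_m\le B]\ge cB^{\max(\nu_m,0)}$.

Hence, for $0<\eta<1$ and $0<a<\kappa$, using $\tilde N(b)\le Cb^a$,
$$cB^\kappa\le\int\frac B{b+B}\,d\tilde N(b)\le\tilde N(B^{1-\eta})+CB^{a+\eta(1-a)}.$$
Since $\kappa<1$, we can choose $a$ with $a+\eta(1-a)>\kappa$. Then $\tilde N(B^{1-\eta})\ge cB^\kappa$ for small $B$. Letting $\eta\to0$ and using statement 2, we conclude that $\log\tilde N(B)/\log B\to\kappa$. This is statement 3. $\square$

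### 4.5. Proof of Proposition 3.1

We fix a clock for which Proposition 2.1 holds. Near the true parameter, the first three derivatives of the log-density of $(x_i,y_i)$ are bounded by $C(1+x_i^2+y_i^2)$, uniformly in $\sigma_i\in[0,1]$.

For a centered Gaussian vector with covariance $\Sigma$, the information matrix has entries $\frac12\operatorname{Tr}(\Sigma^{-1}\partial_a\Sigma\,\Sigma^{-1}\partial_b\Sigma)$. Let $\ell_\sigma(r)=\log(1-r^2\sigma^2)$. For one pair, this gives
$$\begin{pmatrix}1&0&\ell_\sigma'(r)/2\\0&(1-r^2\sigma^2)^{-1}&0\\\ell'_\sigma(r)/2&0&-\ell''_\sigma(r)/2\end{pmatrix}.$$
This matrix is continuous in $\sigma\in[0,1]$ and positive definite for $\sigma>0$. Its average over the $\sigma_i$ therefore converges to its integral against $N$, a positive definite matrix $\mathcal J$. Lyapunov's central limit theorem for the score and a Taylor expansion give local asymptotic normality, with information $\mathcal J$. By the Schur complement formula, $1/(\mathcal J^{-1})_{3,3}=\mathcal I(r)$.

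Since $\int\sigma^2dN>0$, the preliminary estimates are $\sqrt q$-consistent by Chebyshev's inequality. Expanding the score about the true parameter, we see that $\sqrt q(\hat\vartheta-\vartheta)$ equals $\mathcal J^{-1}$ times the normalised score, up to a term that tends to zero in probability. The result follows. $\square$
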